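# Instance-Optimal Second-Order Certificates against Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound on the curvature of a classifier yields a robustness certificate through a convex Lagrangian dual (Singla & Feizi, 2020). The dual is exact on some inputs and leaves a gap on the rest. We show that it marks the limit of efficient certification from curvature, for each classifier separately. First, for every function with bounded Hessian in $D$ dimensions, a certifier that queries values and derivatives needs $\exp(\Omega(D))$ queries to improve on the dual by a fixed amount. For arbitrary threat models, we give one certifier that matches every other on every function, with polynomial overhead in queries. Second, the barrier survives access to the weights. Unless P = NP, for every smooth network and every polynomial-time verifier, some extension of the network has the same curvature bounds, computes nearly the same function, and holds the verifier to the dual bound. The proof rests on a new hardness theorem: it is NP-hard to distinguish a point cloud whose projections are all nearly sub-Gaussian from one with a projection close to any prescribed law of mean zero and variance one.

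## 1 Introduction

Small changes to an input can change the prediction of an accurate neural network (Szegedy et al., 2014). A provable defense rules this out by bounding the classification margin from below over all allowed perturbations. Its value depends on how close that bound comes to the true minimum.

Singla & Feizi (2020) obtained such a bound from second-order information. When the Hessian eigenvalues of the margin lie in $[m,M]$, the Lagrangian of the $\ell_2$ attack problem is convex for every multiplier $\eta\ge -m$. Optimizing over these multipliers gives an efficient certificate, and a simple test detects when it is exact. On their regularized networks, they found the provably closest adversarial example for between 19% and 45% of MNIST inputs.

What can be done on the other inputs? One could try smaller multipliers, evaluate higher derivatives, branch, or solve a stronger relaxation. Ordinary worst-case hardness says little about these options, because a given classifier need not resemble a hard instance.

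In this work, we determine the limit for each classifier, and find that it is the dual value itself. The argument has two steps. First, we show that the duality gap of any function can be turned into a real attack, by a modification that keeps the curvature bounds and that queries cannot detect. Second, we build such a modification from one hidden layer, in such a way that detecting the attack from the weights is NP-hard.

**Table 1.** Summary of results. Here $d^*(f)$ is the dual bound for the margin $f$.

| Information | Threat model | Certificate | Optimality |
|---|---|---|---|
| Queries, eigenvalue bounds | $\ell_2$ or $\ell_\infty$ | $d^*(f)$ | Improving it takes exponentially many queries, for every $f$ |
| Queries, matrix bounds | Any compact set | Algorithm 1 | Matches every certifier on every $f$, with polynomial overhead |
| All weights | $\ell_2$ | $d^*(f)$ | Improving it on all near-copies of $f$ is NP-hard, for every $f$ |

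Our contributions are as follows:

- We prove that the dual is instance-optimal among query certificates (Theorem 1), and give an optimal certifier for all other threat models (Theorem 2).
- We prove that a projection with any prescribed law can be hidden in a point cloud, assuming only P ≠ NP (Theorem 3). As a by-product, certifying resilience in robust statistics is NP-hard (Corollary 1). This was known under the Small-Set Expansion Hypothesis.
- We prove that polynomial-time verifiers face the same ceiling as query certifiers (Theorems 4 and 5). For two-layer softplus networks, this holds with the very curvature bound that Singla and Feizi compute.

## 2 Related work

**Second-order certificates.** Later work has improved the curvature bounds (Entesari et al., 2024; Sharifi & Fazlyab, 2024) and added bounds on third derivatives (Entesari & Fazlyab, 2026). On a box, the analogue of the dual is the αBB relaxation of global optimization (Adjiman et al., 1998). We know of no earlier instance-optimality theorem for either relaxation.

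**Query complexity.** Exponential worst-case lower bounds for global optimization, and the idea of hiding a direction, go back to Nemirovski & Yudin (1983). Instance optimality is due to Fagin et al. (2003). The closest instance-wise result is by Bachoc et al. (2021). It treats certified Lipschitz optimization, up to factors exponential in the dimension. Our Lemma 1 uses the conjugation technique of smooth convex interpolation (Taylor et al., 2017). Algorithm 1 combines covers with the perceptron potential, much as Feldman (2017) combines covers with online learning for statistical queries.

**Computational hardness.** Exact verification of ReLU networks is NP-hard (Katz et al., 2017), as is approximating their $\ell_1$ radius within a logarithmic factor (Weng et al., 2018). The closest predecessors of Theorem 3 are the Smooth Label Cover reductions of Guruswami et al. (2016) and Briët et al. (2017). They lead to Gaussian mixtures whose variances are bounded only on average. We need every variance to be bounded, since otherwise a mixture can imitate the rare spike that carries our attack. Detecting such spikes is tied to small-set expansion (Barak et al., 2012; Hopkins & Li, 2019). Our reduction starts from the 2-in-4-SAT encoding of Aaronson et al. (2009). It borrows symmetric-subspace arguments from quantum de Finetti theorems (Renner, 2007; Harrow, 2013) and pigeonholing over scales from strong regularity (Alon et al., 2000).

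## 3 Notation

We place the input at the origin of $\mathbb R^D$ and write $f$ for the true logit minus the target logit. For a compact set $C$ of perturbations, the attack problem is
$$p^*(f)=\min_{x\in C}f(x).$$
Unless stated otherwise, $C$ is the Euclidean ball of radius $\rho$.

For symmetric matrices $\mathbf N\prec\mathbf P$, let $\mathcal F(\mathbf N,\mathbf P)$ be the class of differentiable $f$ for which
$$h(x)=f(x)-\tfrac12x^T\mathbf Nx\qquad\text{and}\qquad \tfrac12x^T\mathbf Px-f(x)$$
are convex. For twice differentiable $f$, this means $\mathbf N\preceq\nabla^2f\preceq\mathbf P$. We write $\mathcal F(m,M)$ for $\mathcal F(m\mathbf I,M\mathbf I)$, where $m<0<M$. Each point $x$ gives a lower bound on $f$:
$$\underline f_x(z)=f(x)+\langle\nabla f(x),z-x\rangle+\tfrac12(z-x)^T\mathbf N(z-x).$$

An activation $\sigma$ is *admissible* if it is Lipschitz, $C^2$ and not affine, and $\sigma''(t)\to0$ as $|t|\to\infty$. Softplus, sigmoid, tanh and GELU are admissible. Networks have rational weights and may have skip connections. For a two-layer network $f(x)=c_0+\sum_ic_i\sigma(\langle w_i,x\rangle+b_i)$, Singla & Feizi (2020, Theorem 3) bound the Hessian from below by
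$$\mathbf N_{SF}(f)=\sum_i\inf_t\big[c_i\sigma''(t)\big]\,w_iw_i^T .$$

Finally, $W_1$ is the Wasserstein-1 distance and $g$ is a standard Gaussian variable.

## 4 Certifying robustness from queries

For $f\in\mathcal F(m,M)$, the dual of the attack problem is
$$d^*(f)=\max_{\eta\ge-m}\ \min_x\Big[f(x)+\frac\eta2\big(\|x\|^2-\rho^2\big)\Big].$$
Since $h$ is convex, strong duality gives
$$d^*(f)=\min_{x\in C}\Big[f(x)+\frac m2\big(\rho^2-\|x\|^2\big)\Big].\tag{1}$$
In particular, $0\le p^*(f)-d^*(f)\le|m|\rho^2/2$. When $C$ is the cube $[-\rho/\sqrt D,\rho/\sqrt D]^D$, we take (1) as the definition of $d^*$. This is the αBB bound.

Equation (1) describes an adversary who moves to $x$ and spends the remaining budget along a direction of curvature $m$. The function $f$ may have no such direction. Our proofs create one where it cannot be found.

**Definition 1 (Query certifier).** A query certifier knows $C$ and the curvature bounds. It adaptively chooses points, learns the germ of $f$ at each (hence all derivatives that exist there), and outputs a number. Its computation is unlimited. It has *error* $\beta$ if, for every $f$ in the class, its output exceeds $p^*(f)$ with probability at most $\beta$.

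### 4.1 Balls and cubes

**Lemma 1.** Let $f\in\mathcal F(\mathbf N,\mathbf P)$, $x,z\in\mathbb R^D$ and $\Delta>0$. There is $\tilde f\in\mathcal F(\mathbf N,\mathbf P)$ with $\tilde f(z)\le\underline f_x(z)+\Delta$ that equals $f$ on the open set
$$\{y:\ \langle\nabla h(y)-\nabla h(x),\,z-x\rangle<\Delta\}.$$

**Theorem 1.** Let $C$ be the ball or the cube, and let $D\ge2$ and $R\ge\rho$. Consider a certifier for $\mathcal F(m,M)$ with error $\beta$ that makes $n$ queries of norm at most $R$. For every $f\in\mathcal F(m,M)$ and $\epsilon>0$,
$$\Pr\big[\text{output}>d^*(f)+\epsilon(M-m)\rho R\big]\le\beta+n\,e^{-(D-1)\epsilon^2/8}.$$

We apply Lemma 1 with $x$ the minimizer in (1) and $z$ a random extreme point of $C$ with mean $x$. By concentration of measure, every query is likely to miss the modification. The full proofs are in Appendix A.

The theorem also identifies the best certifiable radius. Suppose $f(0)>0$. The dual of the certificate problem is
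$$d^*_{cert}=\max_{-1/M\le\eta\le-1/m}\ \min_x\Big[\tfrac12\|x\|^2+\eta f(x)\Big],$$
and it certifies the radius $\sqrt{2d^*_{cert}}$. For any larger $\rho$, the substitution $\eta\mapsto1/\eta$ gives $d^*(f)\le m(\rho^2/2-d^*_{cert})<0$. So our lower bounds apply to certifying any larger radius.

### 4.2 Arbitrary threat models

For general sets and matrix bounds, branching can help, for instance when $C$ is a segment. The following algorithm finds the useful branches. Let $C$ lie in the ellipsoid $\mathcal B=\{x:x^T(\mathbf P-\mathbf N)x\le S\}$. We state the algorithm after rescaling $x$ and $f$ so that $\mathbf P-\mathbf N=\mathbf I$ and $S=1$.

> **Algorithm 1.** *Input:* a threshold $c$, an integer $k\ge2$, and $\epsilon\in(0,1)$.
>
> Grow a tree from the root $x=0$. At each node $x$ of depth at most $4/\epsilon^2$:
> 1. Query $f(x)$ and $\nabla f(x)$, and form $C_x=\{z\in C:\underline f_x(z)<c\}$.
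> 2. Find at most $k$ vectors $v$ with $\|v\|\le2$ whose half-spaces $\{z:\langle v,z-x\rangle\ge\epsilon\}$ cover $C_x$. If there is no such cover, give up.
> 3. For each $v$, add the projection of $x+\epsilon v/4$ onto $\mathcal B$ as a child.
>
> Accept if no node gives up.

Step 2 uses no queries, although it may be computationally expensive.

**Theorem 2.** Algorithm 1 makes at most $k^{1+4/\epsilon^2}$ queries. For every $f\in\mathcal F(\mathbf N,\mathbf P)$:

(a) If it accepts, then $p^*(f)\ge c$.

(b) It accepts if some deterministic error-free certifier, with at most $k$ queries in $\mathcal B$, outputs at least $c+\epsilon S$ on $f$.

(c) It accepts if some certifier with error $1/3$ and $n$ queries in $\mathcal B$ outputs at least $c+\epsilon S$ on $f$ with probability at least $2/3$, provided $k\ge c_0Dn\log(2n)$. Here $c_0$ is an absolute constant.

The competing certifier may be designed for the particular $f$. So Algorithm 1 competes with the best queries chosen in hindsight. The proof is in Appendix A.3.

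## 5 Certifying robustness from the weights

A verifier that reads the weights would see a direction planted by Lemma 1. We now encode the direction as a satisfying assignment of a formula.

### 5.1 Hiding a direction in a point cloud

For vectors $a_1,\dots,a_n$, let $\mu_u$ be the law of $\langle a_i,u\rangle$ for a uniformly random $i$.

**Theorem 3.** Fix a law $\nu$ on $\mathbb R$ with mean $0$ and variance $1$, and fix $\epsilon>0$. A polynomial-time algorithm maps each 3-CNF formula $\varphi$ to rational vectors $a_1,\dots,a_n$ with $\frac1n\sum_ia_ia_i^T\preceq\mathbf I$ such that:

(a) If $\varphi$ is satisfiable, then $W_1(\mu_u,\nu)\le\epsilon$ for some unit vector $u$.

(b) If $\varphi$ is unsatisfiable, then for every $\|u\|\le1$ there is a random variable $\theta\in[0,1]$, independent of $g$, with $W_1(\mu_u,\operatorname{law}(\theta g))\le\epsilon$.

We outline the proof here and give it in Appendix B. The PCP theorem supplies a subspace that either contains a sign vector or is far from all vectors of constant modulus. The vector $u$ lists symmetric tensors over this subspace. We restrict these tensors to a random sample of coordinates and use them as the coefficients of a Gaussian polynomial. Powers of a sign vector give Hermite polynomials in one Gaussian variable, and their combinations approximate any $\nu$.

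In the unsatisfiable case, we show that every sampled tensor has small operator norms, which makes the polynomial nearly Gaussian. The sample size is drawn from many widely separated scales. At most scales, the large entries of a tensor are missed and the small ones average out. This gives the bound $\theta\le1$.

The theorem has a consequence outside verification. The $\delta$-*resilience* of a point cloud (Steinhardt et al., 2018) is the largest distance by which its mean can move when a $\delta$ fraction of the points is deleted.

**Corollary 1.** There is an absolute constant $c_1$ such that, for every small rational $\delta>0$, it is NP-hard to distinguish $\delta$-resilience at most $c_1\delta\sqrt{\log(1/\delta)}$ from $\delta$-resilience at least $\sqrt\delta$, among point clouds with second moment matrix at most $\mathbf I$.

This is the whole gap between the Gaussian rate and the rate guaranteed by bounded covariance. Hopkins & Li (2019) proved hardness of certifying resilience under the Small-Set Expansion Hypothesis.

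### 5.2 Two-layer networks

**Theorem 4.** Fix an admissible $\sigma$ and $\epsilon>0$. A polynomial-time algorithm maps each 3-CNF formula $\varphi$ to a two-layer $\sigma$-network $G$ such that:

(a) $-\mathbf I\preceq\nabla^2G\preceq\epsilon\mathbf I$ everywhere. Moreover $\mathbf N_{SF}(G)\succeq-2\mathbf I$, and $\mathbf N_{SF}(G)\succeq-\mathbf I$ if $\sigma$ is convex.

(b) If $\varphi$ is unsatisfiable, then $|G|\le\epsilon$ on the unit ball.

(c) If $\varphi$ is satisfiable, then some unit vector $u$ has $G(tu)\le-t^2/2+\epsilon$ for all $t\in[0,1]$.

Thus a network that is almost zero cannot be told from one that falls as fast as its curvature allows. In particular, the worst-case error $|m|\rho^2/2$ of the dual is optimal, including the constant.

We take $G(y)=\frac1n\sum_i\psi(\langle a_i,y\rangle)$, where $\psi$ is nearly flat around zero and has curvature near $-1$ on a long interval farther out. A sub-Gaussian projection stays in the flat part, while a rare large spike reaches the curved part. The proof is in Appendix C.1.

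### 5.3 Arbitrary networks

**Theorem 5.** Assume P ≠ NP. Let $\sigma$ be admissible, let $m$ and $\rho$ be rational, and let $V$ be a polynomial-time algorithm that returns $V(F)\le p^*(F)$ for all $\sigma$-networks $F\in\mathcal F(m,M)$, in any input dimension.

For every $\sigma$-network $f\in\mathcal F(m,M)$ of any depth, and every $\epsilon>0$, there is a network $F\in\mathcal F(m,M)$, formed by adding to $f$ a two-layer branch with new inputs $y$, such that
$$|F(x,y)-f(x)|\le\epsilon\quad\text{whenever }\|(x,y)\|\le\rho,\qquad\text{and}\qquad V(F)\le d^*(f)+\epsilon .$$
If $f$ is a two-layer softplus network with $\mathbf N_{SF}\succeq m\mathbf I$, then so is $F$.

The proof is in Appendix C.2. By (1), $p^*(F)$ and $d^*(F)$ are within $\epsilon$ of $p^*(f)$ and $d^*(f)$. So $F$ has essentially the same duality gap as $f$, and $V$ closes at most $2\epsilon$ of it. The theorem covers semidefinite relaxations, higher-order Taylor bounds and branch-and-bound, whenever they run in polynomial time.

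## 6 Conclusion

We have shown that the Lagrangian dual extracts all that an efficient certifier can be guaranteed to extract from a curvature bound. Where it is not exact, closing part of the gap takes exponentially many queries, and doing so on all near-copies of the network is NP-hard.

Progress therefore needs tighter curvature bounds or additional structure. Our theorems allow a verifier to beat the dual on particular weights, or when it is promised a small third derivative. They are also asymptotic, and the degree of the polynomial in our reduction grows very quickly as $\epsilon\to0$. For sigmoid and tanh, Theorem 5 is sharp for the true curvature bounds, but our construction loses a factor of two against the specific estimate $\mathbf N_{SF}$. We leave the exact constant in that case open.

# Appendix

## A Proofs for Section 4

### A.1 Proof of Lemma 1

The statement is invariant under linear changes of variables, so assume $\mathbf P-\mathbf N=\mathbf I$. Membership in the class then means that $h$ is convex with 1-Lipschitz gradient. Equivalently, $h$ is the Fenchel conjugate of a closed, proper, 1-strongly convex function.

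We have $\underline f_x(z)=\frac12z^T\mathbf Nz+h(x)+\langle\nabla h(x),z-x\rangle$, so the lemma is a statement about $h$ alone. Translate and subtract an affine function so that $x=0$, $h(0)=0$ and $\nabla h(0)=0$. Then $h\le\|\cdot\|^2/2$. Hence $\phi=h^*-\|\cdot\|^2/2$ is closed, convex and nonnegative. Define
$$\tilde h(y)=\sup_v\Big[\langle v,y\rangle-\tfrac12\|v\|^2-\max\{\phi(v),\ \langle v,z\rangle-\Delta\}\Big].$$
This function is convex with 1-Lipschitz gradient. The first term in the maximum gives $\tilde h\le h$, and the second gives $\tilde h(z)\le\Delta$. If $v=\nabla h(y)$ satisfies $\langle v,z\rangle<\Delta$, then the maximum equals $\phi(v)$, so $\tilde h(y)\ge\langle v,y\rangle-h^*(v)=h(y)$. Undoing the normalization and adding back the quadratic gives $\tilde f$. ∎

### A.2 Proof of Theorem 1

Let $x$ minimize $h$ on $C$, so that $d^*(f)=h(x)+m\rho^2/2$. Choose a random $z\in C$ as follows.

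- For the ball, let $z=x+\sqrt{\rho^2-\|x\|^2}\,u$, with $u$ a uniform unit vector in a fixed hyperplane orthogonal to $x$.
- For the cube, let $z$ be a vertex with independent coordinates and mean $x$.

In both cases $\|z\|=\rho$, and $\langle\nabla h(x),z-x\rangle=0$. Indeed, for the ball either $z=x$ or $\nabla h(x)=0$. For the cube, the same alternative holds in each coordinate. Thus $\underline f_x(z)=d^*(f)$.

Put $\Delta=\epsilon(M-m)\rho R$. Lemma 1 gives $\tilde f_z$ in the class with $p^*(\tilde f_z)\le d^*(f)+\Delta$.

Run the certifier on $f$, independently of $z$. For each query $y$, the vector $v=\nabla h(y)-\nabla h(x)$ has norm at most $2(M-m)R$. The spherical cap bound for the ball, and Hoeffding's inequality for the cube, give
$$\Pr_z[\langle v,z-x\rangle\ge\Delta]\le\exp\Big(-\frac{(D-1)\Delta^2}{2\rho^2\|v\|^2}\Big)\le e^{-(D-1)\epsilon^2/8}.$$
If none of these $n$ events occurs, the run on $\tilde f_z$ with the same coins is identical. An output above $d^*(f)+\Delta$ is then an error on $\tilde f_z$, which has probability at most $\beta$. ∎

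### A.3 Proof of Theorem 2

The query bound is a count of the nodes in the tree.

(a) Suppose the algorithm accepts but $f(z)<c$ for some $z\in C$. Then $z\in C_x$ at every node. So some vector $v$ chosen at that node satisfies
$$\|z-x-\epsilon v/4\|^2\le\|z-x\|^2-\epsilon^2/2+\epsilon^2/4 .$$
Projection onto $\mathcal B$ does not increase this distance. Starting from $\|z\|^2\le1$, the squared distance becomes negative after $\lfloor4/\epsilon^2\rfloor+1$ steps, a contradiction.

(b) Fix a node $x$. For the queries $y_i$ of the competitor on $f$, put $v_i=\nabla h(y_i)-\nabla h(x)$, so $\|v_i\|\le2$. Suppose that some $z\in C_x$ has $\langle v_i,z-x\rangle<\epsilon$ for all $i$. Lemma 1 gives $\tilde f$ that agrees with $f$ near every $y_i$ and has $\tilde f(z)<c+\epsilon$. The competitor then errs on $\tilde f$. Hence the $v_i$ give a cover, and Step 2 succeeds.

(c) Fix a node $x$ and $z\in C_x$, and take the same $\tilde f$. The output is at least $c+\epsilon$ with probability at least $2/3$ on $f$ and at most $1/3$ on $\tilde f$. So with probability at least $1/3$, the run on $f$ contains a query with $\langle v_i,z-x\rangle\ge\epsilon$.

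Let $v$ come from a uniformly chosen query of a random run. Its law gives mass at least $1/(3n)$ to each half-space $\{v:\langle v,z-x\rangle\ge\epsilon\}$ with $z\in C_x$. By the theorem of Haussler & Welzl (1987), some $O(Dn\log 2n)$ points of the support meet every half-space of this mass. They form the required cover. ∎

## B Proof of Theorem 3

Functions on finite sets carry the norms $\|\cdot\|_1$, $\|\cdot\|_2$ and the inner product of the uniform probability measure. For arrays, $\|\cdot\|_F$ is the unnormalized Euclidean norm.

### B.1 A subspace that encodes the formula

**Lemma 2.** There are $\gamma\in(0,1)$ and a polynomial-time map from formulas $\varphi$ to a finite set $\Omega$ and a rational subspace $\mathcal S\subseteq L^2(\Omega)$ with the following properties. If $\varphi$ is satisfiable, then $\mathcal S$ contains a $\pm1$ vector. Otherwise $\|v\|_1\le(1-\gamma)\|v\|_2$ for every complex vector $v\in\mathcal S+i\mathcal S$.

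*Proof.* The PCP theorem (Arora et al., 1998), followed by the constant-size gadget of Schaefer (1978), gives an instance of 1-in-3-SAT. It is satisfiable if $\varphi$ is. Otherwise every assignment violates a fixed positive fraction of its clauses. Add one common variable to all clauses and require exactly two of the four literals to be true. Negating all variables preserves these constraints, so the new variable may be assumed true, and the gap is unchanged.

Let $\Omega$ be the set of occurrences of literals. A real assignment to the variables induces a function on $\Omega$, with negation acting as a sign change. Let $\mathcal S$ consist of the induced functions that sum to zero on every clause. A satisfying assignment gives a $\pm1$ vector in $\mathcal S$.

Suppose $v\in\mathcal S+i\mathcal S$ has $\|v\|_2=1$ and $\|v\|_1>1-\gamma$. Then $\mathbb E(|v|-1)^2<2\gamma$. So on all but an $8\sqrt\gamma$ fraction of the clauses, the four moduli are within $\gamma^{1/4}$ of $1$. Four unit complex numbers with sum zero form two antipodal pairs. By compactness, the entries on each such clause are within $o(1)$ of two antipodal pairs as $\gamma\to0$.

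Assign truth values according to a uniformly random half-plane through the origin. This satisfies a $1-o(1)$ fraction of the clauses in expectation. For a small enough constant $\gamma$, the formula must therefore be satisfiable. ∎

### B.2 Symmetric powers have small cut norm

For an integer $p$, put $X=\Omega^p$. Let $\mathcal T_k$ be the space of fully symmetric tensors in $\mathcal S^{\otimes kp}$, viewed as functions on $X^k$. For a function $T$ on $X^k$, define
$$\|T\|_\square=\max|\langle T,A\otimes B\rangle|,$$
where the maximum is over $1\le r<k$, $A:X^r\to[-1,1]$ and $B:X^{k-r}\to[-1,1]$. For $k=1$ we set $\|T\|_\square=0$.

**Lemma 3.** For every $\epsilon_0>0$ there is an even $p$, independent of $\varphi$, such that if $\varphi$ is unsatisfiable, then $\|T\|_\square\le\epsilon_0\|T\|_2$ for all $k$ and all $T\in\mathcal T_k$.

*Proof.* Fixing all arguments of $T$ except the first and the last leaves an element of $\mathcal T_2$. The average norm of these slices is at most $\|T\|_2$. So it suffices to treat $k=2$ and $\|T\|_2=1$. We call the $2p$ tensor factors *sites*. For a unit vector $e\in L^2(\Omega)$, let $\Pi_i^e$ project site $i$ onto $e$.

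Fix $\delta\in(0,1/2)$ and $\tau>0$. Let $\varrho$ be the partial trace of $TT^*$ over all sites but the first. It is positive semidefinite with trace $1$, its range lies in $\mathcal S$, and $\langle e,\varrho e\rangle=\|\Pi_1^eT\|_2^2$. Let $E\subseteq\mathcal S$ be the span of its eigenvectors with eigenvalue above $\tau$. Then $\dim E\le1/\tau$.

Let $Q_i$ project site $i$ onto $E^\perp$, and put $\bar Q=\frac1{2p}\sum_iQ_i$. Using the spectral projections of $\bar Q$, write
$$T=T_0+\bar QT',\qquad T_0=\mathbf 1[\bar Q\le\delta]\,T,\qquad T'=\bar Q^{-1}\mathbf 1[\bar Q>\delta]\,T.$$
We bound the two terms separately.

**(a) The term $T_0$.** Let $\Psi$ be a symmetric tensor in $E^{\otimes q}$. The space of such tensors has dimension $d_q\le(q+1)^{1/\tau}$. If $E\neq0$, Schur's lemma gives
$$\Psi=d_q\int\langle v^{\otimes q},\Psi\rangle\,v^{\otimes q}\,dv,$$
with $v$ uniform on the unit sphere of $E+iE$ (Harrow, 2013). Lemma 2 yields
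$$\|\Psi\|_1\le(q+1)^{1/\tau}(1-\gamma)^q\|\Psi\|_2,\tag{2}$$
and this is trivial if $E=0$.

Now $T_0$ is the sum, over sets $U$ of at most $2\delta p$ sites, of the tensors $\prod_{i\in U}Q_i\prod_{i\notin U}(1-Q_i)\,T$. Each has norm at most $1$. Fixing its coordinates in $U$ leaves a symmetric tensor in $E^{\otimes q}$ with $p\le q\le2p$. We apply (2), average over the fixed coordinates and count the sets $U$. With $\mathsf H$ the binary entropy in nats, this gives
$$|\langle T_0,A\otimes B\rangle|\le\|T_0\|_1\le e^{2p\mathsf H(\delta)}(2p+1)^{1/\tau}(1-\gamma)^p.\tag{3}$$

**(b) The term $\bar QT'$.** The tensor $T'$ is symmetric and has norm at most $1/\delta$. For a unit vector $e\perp E$, the projection $\Pi_1^e$ commutes with $\bar Q$. Hence
$$\|\Pi_1^eT'\|_2\le\delta^{-1}\|\Pi^e_1T\|_2\le\sqrt\tau/\delta.\tag{4}$$

The quantity $\langle\bar QT',A\otimes B\rangle$ is the average over $i$ of $\langle T',Q_i(A\otimes B)\rangle$. We bound the term $i=1$; the others are the same after relabeling. Take a singular value decomposition between site 1 and sites $2,\dots,p$:
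$$Q_1A=\sum_as_a\,e_a\otimes w_a,\qquad e_a\perp E,\qquad\sum_as_a^2\le1 .$$
The values $s_a>\tau^{1/4}$ have sum at most $\tau^{-1/4}$. By (4), their terms contribute at most $\tau^{1/4}/\delta$.

Let $A'$ be the sum of the other terms. For $j>p$, let $Y_j$ be $A'\otimes B$ with sites $1$ and $j$ exchanged. Since $T'$ is symmetric,
$$\langle T',A'\otimes B\rangle=\Big\langle T',\frac1p\sum_{j>p}Y_j\Big\rangle .$$
Let $j\ne j'$. The $w_a$ are orthonormal, so only equal indices $a$ contribute to $\langle Y_j,Y_{j'}\rangle$. The $a$-th term of $Y_j$ is fixed by $\Pi_j^{e_a}$, and that of $Y_{j'}$ is fixed by $\Pi_{j'}^{e_a}$. Moving each projection across the inner product gives
$$|\langle Y_j,Y_{j'}\rangle|\le\sqrt\tau\sum_a\|\Pi_{j'}^{e_a}B\|_2\,\|\Pi_j^{e_a}B\|_2\le\sqrt\tau,$$
by the Cauchy–Schwarz and Bessel inequalities. The average of the $Y_j$ therefore has squared norm at most $1/p+\sqrt\tau$. Altogether,
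$$|\langle\bar QT',A\otimes B\rangle|\le\delta^{-1}\Big(\tau^{1/4}+\sqrt{1/p+\sqrt\tau}\Big).\tag{5}$$

Choose $\delta$ with $e^{2\mathsf H(\delta)}(1-\gamma)<1$, then $\tau$ small, and then $p$ large and even. The sum of (3) and (5) is then at most $\epsilon_0$. ∎

### B.3 Sampling at a random scale

Fix an integer $k_0\ge1$ and $\alpha\in(0,1)$. Put $J=\lceil\alpha^{-3}\rceil$ and $\Lambda_0=1$. For $1\le j\le J$, define
$$\ell_j=\lceil\Lambda_{j-1}^4/\alpha^2\rceil,\qquad\Lambda_j=\ell_j^{k_0}/\alpha^3,$$
and set $\epsilon_0=1/\Lambda_J$.

Draw $j$ uniformly from $\{1,\dots,J\}$, put $\ell=\ell_j$, and draw independent uniform points $x_1,\dots,x_\ell\in X$. For a function $T$ on $X^k$, define
$$\widehat T(i_1,\dots,i_k)=\ell^{-k/2}\,T(x_{i_1},\dots,x_{i_k})$$
when the indices are distinct, and $\widehat T(i_1,\dots,i_k)=0$ otherwise. For each $j$, we have $\mathbb E\|\widehat T\|_F^2\le\|T\|_2^2$. A *flattening* of a tensor is the matrix with rows indexed by its first $r$ arguments and columns by the rest, where $1\le r<k$. Constants in $O(\cdot)$ depend only on $k_0$.

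**Lemma 4.** Let $k\le k_0$, $\|T\|_2\le1$ and $\|T\|_\square\le\epsilon_0$. With probability $1-O(\alpha)$, we have $\|\widehat T\|_F\le\|T\|_2+2\alpha^{1/4}$, and every flattening of $\widehat T$ has operator norm at most $2\alpha^{1/4}$.

*Proof.* Given $j$, write $\Lambda=\Lambda_{j-1}$. Split $T=T_{lo}+T_{mid}+T_{hi}$ according to whether $|T|$ lies in $[0,\Lambda]$, $(\Lambda,\Lambda_j]$ or $(\Lambda_j,\infty)$.

*Middle part.* These parts have disjoint supports for different $j$. So at most $\alpha^{-2}$ values of $j$ have $\|T_{mid}\|_2>\alpha$, and their total probability is at most $\alpha$. Fix any other $j$. By Markov's inequality, $\|\widehat T_{mid}\|_F\le\sqrt\alpha$ with probability at least $1-\alpha$.

*High part.* Its support has measure at most $\Lambda_j^{-2}$. Thus $\widehat T_{hi}=0$, except with probability $\ell^k/\Lambda_j^2\le\alpha$. We also have $\|T_{hi}\|_1\le1/\Lambda_j$.

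*Low part.* Changing one sample changes $\|\widehat T_{lo}\|_F^2$ by at most $k\Lambda^2/\ell$. By the Efron–Stein inequality, its variance is at most $k^2\Lambda^4/\ell\le k^2\alpha^2$. Hence $\|\widehat T_{lo}\|_F^2\le\|T\|_2^2+\sqrt\alpha$ with probability $1-O(\alpha)$.

Fix $r$, and view $T_{lo}$ as the kernel of an operator $\mathcal K:L^2(X^{k-r})\to L^2(X^r)$. Let $\lambda$ be its norm, and suppose $\lambda>0$. Its top unit singular functions satisfy $\mathcal KB=\lambda A$ and $\mathcal K^*A=\lambda B$, so both are bounded by $\Lambda/\lambda$. Therefore
$$\lambda=\langle T-T_{hi}-T_{mid},A\otimes B\rangle\le\frac{\Lambda^2}{\lambda^2}\Big(\epsilon_0+\frac1{\Lambda_j}\Big)+\alpha\le\frac{2\alpha^3}{\lambda^2}+\alpha .$$
This forces $\lambda\le2\alpha$. Hence $\operatorname{tr}(\mathcal K\mathcal K^*)^2\le\lambda^2\|T_{lo}\|_2^2\le4\alpha^2$.

Let $Z$ be the corresponding flattening of $\widehat T_{lo}$. Then $\operatorname{tr}(ZZ^T)^2$ is an average over $2k$ sample indices. A term with distinct indices has expectation $\operatorname{tr}(\mathcal K\mathcal K^*)^2$. The other terms are bounded by $\Lambda^4$ and make up a fraction at most $2k^2/\ell$. Thus
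$$\mathbb E\|Z\|^4\le\mathbb E\operatorname{tr}(ZZ^T)^2\le(4+2k^2)\alpha^2,$$
and $\|Z\|\le\alpha^{1/4}$ with probability $1-O(\alpha)$. A union bound over $r$ and the triangle inequality finish the proof. ∎

### B.4 Gaussian polynomials

Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^\ell$, and let $H_k$ be the orthonormal Hermite polynomials. Let $I_k$ be the linear isometry from symmetric $k$-tensors onto the $k$-th Wiener chaos, determined by $I_k(v^{\otimes k})=H_k(\langle v,\mathbf g\rangle)$ for unit $v$. Different chaoses are orthogonal. We use the following published result.

**Fourth moment theorem** (Nualart & Peccati, 2005; Peccati & Tudor, 2005; see Nourdin & Peccati, 2012, Theorems 5.2.7 and 6.2.3). Consider a sequence of tuples $(Z_1,\dots,Z_{k_0})$, where $Z_k$ is a symmetric $k$-tensor over a real separable Hilbert space. Suppose that $\|Z_k\|_F\to s_k$, and that $\|ZZ^T\|_F\to0$ for every flattening $Z$ of every $Z_k$. Then $(I_k(Z_k))_{k\le k_0}$ converges in law to independent centered Gaussians with variances $s_k^2$.

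We have $\|ZZ^T\|_F\le\|Z\|\|Z\|_F$. Also, convergence in law with bounded second moments implies convergence in $W_1$. Passing to subsequences therefore gives a uniform version: if $\|Z_k\|_F\le3$ and all flattenings have operator norm at most $2\alpha^{1/4}$, then
$$W_1\Big(\operatorname{law}\sum_kI_k(Z_k),\ \mathcal N\big(0,\textstyle\sum_k\|Z_k\|_F^2\big)\Big)=o(1)\tag{6}$$
as $\alpha\to0$, uniformly in $\ell$ and in the tensors.

### B.5 The reduction

Write $\nu$ as the law of a square-integrable function of $g$. Truncate its Hermite expansion and renormalize. This gives $c_1,\dots,c_{k_0}$ with $\sum_kc_k^2=1$ such that the law of $\sum_kc_kH_k(g)$ is within $\epsilon/4$ of $\nu$ in $W_1$. Next choose a small $\alpha$, then $\epsilon_0$ as in B.3, and then $p$ from Lemma 3. None of these constants depends on $\varphi$.

The vector $u$ ranges over $\bigoplus_{k\le k_0}L^2(X^k)$. Since $p$ is even, a rational scaling identifies this space isometrically with a standard Euclidean space. Let $T_k$ be the orthogonal projection of the $k$-th component of $u$ onto $\mathcal T_k$. With one common sample from B.3 and an independent $\mathbf g$, define the random linear functional
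$$\xi(u)=\sum_{k\le k_0}I_k(\widehat T_k).$$
Then $\mathbb E\,\xi(u)^2=\sum_k\mathbb E\|\widehat T_k\|_F^2\le\|u\|^2$.

**(a) Satisfiable formulas.** Let $w\in\mathcal S$ be a $\pm1$ vector, and put $Y=w^{\otimes p}:X\to\{\pm1\}$. Take the unit vector $u=(c_kY^{\otimes k})_k$. The vector $v=\ell^{-1/2}(Y(x_i))_{i\le\ell}$ has norm $1$, and $\widehat T_k$ equals $c_kv^{\otimes k}$ except where an index repeats. Hence
$$\sum_k\|\widehat T_k-c_kv^{\otimes k}\|_F^2\le k_0^2/\ell\le k_0^2\alpha^2.$$
So $\xi(u)$ is within $k_0\alpha$ in $L^2$ of $\sum_kc_kH_k(\langle v,\mathbf g\rangle)$. For small $\alpha$, its law is within $\epsilon/2$ of $\nu$.

**(b) Unsatisfiable formulas.** Fix $\|u\|\le1$. By Lemma 3, Lemma 4 applies to every $T_k$. On the event that all its conclusions hold, $\sum_k\|\widehat T_k\|_F^2\le1+o(1)$. On this event, set
$$\theta=\min\Big\{1,\big(\textstyle\sum_k\|\widehat T_k\|_F^2\big)^{1/2}\Big\}.$$
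By (6), the law of $\xi(u)$ given the sample is within $o(1)$ of $\mathcal N(0,\theta^2)$. Off this event, set $\theta=0$. This part has probability $O(\alpha)$, so it contributes $O(\sqrt\alpha)$ to $W_1$ by Cauchy–Schwarz. For small $\alpha$, the law of $\xi(u)$ is within $\epsilon/2$ of that of $\theta g$.

**(c) A finite list of vectors.** For each $j$, $\xi(u)$ is the inner product of the sampled values $T_k(x_{i_1},\dots,x_{i_k})$ with a square-integrable random vector that depends only on $\mathbf g$. That vector has constant dimension and does not depend on $\varphi$. Approximate it in $L^2$ by a vector that takes finitely many rational values with rational probabilities. Then multiply by a rational number slightly below $1$. With a fine enough approximation, we keep $\mathbb E\,\xi(u)^2\le\|u\|^2$ and change $\xi(u)$ by at most $\epsilon\|u\|/2$ in $L^2$.

The projection onto $\mathcal T_k$ is a fixed tensor power of the projection onto $\mathcal S$, followed by symmetrization. It is rational and computable in polynomial time. So every outcome of the randomness gives a rational functional $u\mapsto\langle a,u\rangle$. List these vectors $a$ with multiplicities proportional to their probabilities. The list has length $O(|X|^{\ell_J})$, with a constant depending on $\nu$ and $\epsilon$, which is polynomial in the size of $\varphi$. ∎

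## C Remaining proofs for Section 5

### C.1 Proof of Theorem 4

Fix a rational $\alpha$ with $0<\alpha\le\min\{\epsilon,1\}/5$. Choose a rational $b$ near a maximizer of $|\sigma''|$, and a rational $\kappa$, so that
$$|\kappa|\max|\sigma''|\le1-\alpha,\qquad\kappa\sigma''(b)\ge1-2\alpha.$$
Put
$$q(t)=\frac\kappa2\big[\sigma(b+t)+\sigma(b-t)-2\sigma(b)\big],\qquad\chi=q''.$$
Choose a rational $s\in(0,1)$ such that $|\chi(t)-\chi(0)|\le\alpha/4$ for $|t|\le s$, and $|\chi(t)|\le\alpha/4$ for $|t|\ge1/s$. Let $J=\lceil2/\alpha\rceil$, let $B_1$ be a large rational number, and put $B_{j+1}=B_j/(\alpha s^2)$. Define
$$\psi(t)=\frac1J\sum_{j=1}^JB_j^2\,q(t/B_j)-\frac1J\sum_{j=J+1}^{2J}B_j^2\,q(t/B_j).$$
This function is even and Lipschitz, and $\psi(0)=\psi'(0)=0$.

For each $t$, at most one index has $s<|t|/B_j<1/s$. Apart from that index, the sequence $\chi(t/B_j)$ is within $\alpha/4$ of a sequence $(0,\dots,0,\chi(0),\dots,\chi(0))$. So $\psi''(t)$ is within $\alpha/2+1/J\le\alpha$ of a number in $[-\chi(0),0]$. That number is $0$ when $|t|\le sB_1$, and it is $-\chi(0)$ when $B_J/s\le|t|\le sB_{J+1}$. With $\omega=sB_{J+1}$, we obtain:

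- $-1\le\psi''\le\alpha$ everywhere;
- $|\psi''(t)|\le\alpha$ for $|t|\le sB_1$;
- $\psi''(t)\le-1+3\alpha$ for $\alpha\omega\le|t|\le\omega$.

For large $B_1$, the first two properties give, for all $\theta\in[0,1]$,
$$|\mathbb E\,\psi(\theta g)|\le\tfrac\alpha2+\tfrac12\mathbb E\big[g^2\,\mathbf 1\{|g|>sB_1\}\big]\le\alpha.\tag{7}$$
Let $\nu$ put mass $1/(2\omega^2)$ on each of $\pm\omega$ and the rest on $0$. It has mean $0$ and variance $1$. For $t\in[0,1]$, the first and third properties give
$$\mathbb E_{\zeta\sim\nu}\,\psi(t\zeta)=\frac1{\omega^2}\int_0^{t\omega}(t\omega-r)\psi''(r)\,dr\le-\frac{t^2}2+\frac{5\alpha}2.\tag{8}$$

Apply Theorem 3 to $\nu$ with accuracy $\alpha/\operatorname{Lip}(\psi)$, and let
$$G(y)=\frac1n\sum_i\psi(\langle a_i,y\rangle),$$
with the output bias rounded to a rational number within $\alpha$. This is a two-layer $\sigma$-network. Parts (b) and (c) follow from (7) and (8), with total errors at most $3\alpha$ and $9\alpha/2$.

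For (a), we have $\nabla^2G(y)=\frac1n\sum_i\psi''(\langle a_i,y\rangle)a_ia_i^T$, which lies between $-\mathbf I$ and $\alpha\mathbf I$. For each $i$, each of the $2J$ pairs of neurons contributes at least $-a_ia_i^T/(nJ)$ to $\mathbf N_{SF}(G)$. This gives $\mathbf N_{SF}(G)\succeq-2\mathbf I$. If $\sigma$ is convex, then $\kappa>0$ and the first $J$ pairs contribute nothing negative, so $\mathbf N_{SF}(G)\succeq-\mathbf I$. ∎

### C.2 Proof of Theorem 5

Put $K=-m$. For a formula $\varphi$, take $G$ from Theorem 4 with accuracy $\min\{\epsilon/(K\rho^2),\,M/K\}$, and define
$$F_\varphi(x,y)=f(x)+K\rho^2G(y/\rho).$$
Its Hessian is block diagonal, so $F_\varphi\in\mathcal F(m,M)$. In the two-layer softplus case, $\mathbf N_{SF}(F_\varphi)$ is also block diagonal and is at least $m\mathbf I$.

If $\varphi$ is unsatisfiable, then $|F_\varphi(x,y)-f(x)|\le\epsilon$ on the ball.

If $\varphi$ is satisfiable, let $x$ attain the minimum in (1). Put $y=\sqrt{\rho^2-\|x\|^2}\,u$, with $u$ from Theorem 4(c). Then
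$$V(F_\varphi)\le p^*(F_\varphi)\le F_\varphi(x,y)\le f(x)-\frac K2\big(\rho^2-\|x\|^2\big)+\epsilon=d^*(f)+\epsilon.$$

Run this construction with $\epsilon/2$ in place of $\epsilon$, and fix a rational $c$ between $d^*(f)+\epsilon/2$ and $d^*(f)+\epsilon$. If $V(F_\varphi)>c$ held for every unsatisfiable $\varphi$, then comparing $V(F_\varphi)$ with $c$ would decide satisfiability in polynomial time. So some unsatisfiable $\varphi$ has $V(F_\varphi)\le c$, and $F=F_\varphi$ is the required network. ∎

### C.3 Proof of Corollary 1

Repeat the points so that $\delta n$ is an integer, and let $Q_u$ be the quantile function of $\mu_u$. The resilience is the maximum over unit vectors $u$ of
$$\frac\delta{1-\delta}\int_\delta^1Q_u-\int_0^\delta Q_u .$$
For $\delta\le1/2$, this expression is 1-Lipschitz in $W_1$. For the law of $\theta g$ with $\theta\in[0,1]$, it is $O(\delta\sqrt{\log(1/\delta)})$.

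Let $\nu$ have mass $\delta$ at $-\sqrt{(1-\delta)/\delta}$ and the remaining mass at $\sqrt{\delta/(1-\delta)}$. For this law, the expression equals $\sqrt{\delta/(1-\delta)}>\sqrt\delta$. Apply Theorem 3 to $\nu$ with a small enough $\epsilon$. ∎

## References

- Aaronson, S., Beigi, S., Drucker, A., Fefferman, B., Shor, P. The power of unentanglement. *Theory of Computing*, 2009.
- Adjiman, C., Dallwig, S., Floudas, C., Neumaier, A. A global optimization method, αBB, for general twice-differentiable constrained NLPs I. *Computers & Chemical Engineering*, 1998.
- Alon, N., Fischer, E., Krivelevich, M., Szegedy, M. Efficient testing of large graphs. *Combinatorica*, 2000.
- Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- Bachoc, F., Cesari, T., Gerchinovitz, S. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.
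- Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D., Zhou, Y. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.
- Briët, J., Regev, O., Saket, R. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.
- Entesari, T., Fazlyab, M. Hierarchical end-to-end Taylor bounds for complete neural network verification. arXiv:2605.10621, 2026.
- Entesari, T., Sharifi, S., Fazlyab, M. Compositional curvature bounds for deep neural networks. *ICML*, 2024.
- Fagin, R., Lotem, A., Naor, M. Optimal aggregation algorithms for middleware. *JCSS*, 2003.
- Feldman, V. A general characterization of the statistical query complexity. *COLT*, 2017.
- Guruswami, V., Raghavendra, P., Saket, R., Wu, Y. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 2016.
- Harrow, A. The church of the symmetric subspace. arXiv:1308.6595, 2013.
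- Haussler, D., Welzl, E. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- Hopkins, S., Li, J. How hard is robust mean estimation? *COLT*, 2019.
- Katz, G., Barrett, C., Dill, D., Julian, K., Kochenderfer, M. Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*, 2017.
- Nemirovski, A., Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Nourdin, I., Peccati, G. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.
- Nualart, D., Peccati, G. Central limit theorems for sequences of multiple stochastic integrals. *Annals of Probability*, 2005.
- Peccati, G., Tudor, C. Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*, 2005.
- Renner, R. Symmetry of large physical systems implies independence of subsystems. *Nature Physics*, 2007.
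- Schaefer, T. The complexity of satisfiability problems. *STOC*, 1978.
- Sharifi, S., Fazlyab, M. Provable bounds on the Hessian of neural networks: Derivative-preserving reachability analysis. arXiv:2406.04476, 2024.
- Singla, S., Feizi, S. Second-order provable defenses against adversarial attacks. *ICML*, 2020.
- Steinhardt, J., Charikar, M., Valiant, G. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- Szegedy, C., et al. Intriguing properties of neural networks. *ICLR*, 2014.
- Taylor, A., Hendrickx, J., Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.
- Weng, T.-W., et al. Towards fast computation of certified robustness for ReLU networks. *ICML*, 2018.
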